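\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}

\title{Relay: A Short Proof of Fast Generation\\ from Convolutional Sequence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of FutureFill (Agarwal et al., 2024): a convolution of length $L$ can be computed online, exactly, in time $O(L\log^2 L)$ and memory $O(L)$. Earlier proofs either verify that a family of blocks supplies every product once and on time, or analyze a recursive procedure. Ours uses a one-line recurrence between partial sums of the output, together with the fact that an odd multiple of $m$ is preceded by an even one. It applies to the original algorithm without modification and uses only the offline FFT. The time--memory trade-off and the bound for generation from a prompt follow in slightly stronger forms.
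\end{abstract}

\section{Introduction}

Sequence models built on long convolutions, such as Hyena \cite{hyena} and the Spectral Transform Unit \cite{stu}, avoid the quadratic training cost of attention by using the Fast Fourier Transform (FFT). Generation is harder. Each output must be produced before the next input exists, so one large FFT is of no use, and evaluating the outputs one at a time takes quadratic time.

Agarwal et al.\ \cite[Theorem 3]{ff} showed that their Continuous-FutureFill algorithm generates exactly in quasilinear time. Their proof follows the history of one cache cell. It expands the index of the cell in binary, proves a lemma listing the rounds that write to it, and reassembles the contributions of those rounds into a convolution.

We show that this history is not needed. Call the outputs that would result if all remaining inputs were zero a \emph{forecast}. In round $t$ we compute a forecast for $m$ positions, where $m$ is the largest power of two dividing $t$. Since $t-m$ is divisible by $2m$, the forecast made in round $t-m$ already covers these positions, and one FFT on the last $m$ inputs brings it up to date. This gives the results of \cite{ff} in both of its settings.

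\begin{enumerate}
\item \textbf{Generation from Scratch:} $L$ outputs take time $O(L\log^2 L)$ and additional memory $O(L)$. We prove this for the bare recurrence (Theorem~\ref{thm:relay}) and for Continuous-FutureFill itself (Theorem~\ref{thm:cff}). With additional memory $O(K)$, time $O(L\log^2K+(L^2/K)\log K)$ suffices (Corollary~\ref{cor:epoch}).

\item \textbf{Generation with a Prompt:} $K$ outputs after a prompt of length $L$ take time $O(L\log K+K\log^2K)$ and a cache of size $O(K)$ (Corollary~\ref{cor:prompt}).
\end{enumerate}

Table~\ref{tab:proofs} compares the argument with the other proofs known to us.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Proof & Partitions the & Analyzes a & Covers the\\
 & products $u_i\phi_j$ & recursive procedure & algorithm of \cite{ff}\\
\hline
Binary expansions \cite{ff} & yes & no & yes\\
\hline
Dyadic filter blocks \cite{fs,gardner,fm} & yes & no & no\\
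\hline
Halving \cite[Section 3.2]{ff} & no & yes & after unrolling\\
\hline
Forecasts (this paper) & no & no & yes\\
\hline
\end{tabular}
\caption{Proofs of the $O(L\log^2L)$ bound. All four use the offline FFT.}
\label{tab:proofs}
\end{table}

\subsection{Related Work}

The bound has a long history, which we summarize here; Appendix~\ref{sec:related} compares the proofs in more detail. Fischer and Stockmeyer \cite{fs} converted offline multiplication to online multiplication at the cost of a logarithmic factor. Similar schemes appear for Volterra equations \cite{hls}, audio filtering \cite{gardner}, pattern matching \cite{cepp} and relaxed multiplication of power series \cite{vdh02,vdh03,ls}. For sequence models, Oncescu et al.\ \cite{flash} obtained the bound concurrently with \cite{ff}. Fishelson and Mohri \cite[Appendix B.1]{fm} give a compact recent proof.

Our ingredients are borrowed. A forecast is essentially the FutureFill \cite{ff} of an entire prefix. The step from $t$ to $t-m$ is the one used for prefix sums in Fenwick's tree \cite{fenwick}. The block products in Algorithm~\ref{alg:relay} are, up to indexing, those of van der Hoeven's middle-product algorithm \cite{vdh03}. Our contribution is to arrange them as a recurrence between forecasts, and the proof that results.

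\section{Setting}

\paragraph{Notation:} We write $u_{i:j}=(u_i,\dots,u_j)$ and $[n]=\{1,\dots,n\}$. Entries outside the index range of a vector are zero. Logarithms are to base two, and $L,K\ge2$. For $t\ge1$, let $m(t)$ be the largest power of two dividing $t$. Thus, for a power of two $m$,
\begin{equation}\label{eq:odd}
m(t)=m \quad\Longleftrightarrow\quad t \text{ is an odd multiple of } m .
\end{equation}
Repeated halving finds $m(t)$ in $O(\log 2t)$ steps, which is negligible in all bounds below.

\paragraph{Convolution:} For $v,w\in\reals^n$ and $s\in[n]$, let $[v*w]_s=\sum_{i=1}^s v_iw_{s+1-i}$. As in \cite{ff}, arithmetic is exact and has unit cost. We use one outside result: if $v$ and $w$ are both given in full, the FFT computes $v*w$ in time $O(n\log 2n)$ and memory $O(n)$ \cite{ct}.

\paragraph{Online Convolution:} A filter $\phi\in\reals^L$ is known in advance. In round $t=1,\dots,L$ the algorithm receives $u_t$ and must output $[u*\phi]_t$. Inputs may depend on earlier outputs, as they do in auto-regressive generation. Following \cite{ff}, \emph{additional memory} excludes the filter and the inputs received so far. We count FFT workspace as part of it.

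\section{Efficient Online Convolutions using Forecasts}

The \emph{forecast} made at time $t\ge0$ for position $s$ is
\[
F_t(s)=\sum_{i=1}^{t}u_i\,\phi_{s+1-i}.
\]
We have $F_0=0$, and the output due in round $t$ is $F_t(t)$. For $p<t$, splitting the sum gives
\begin{equation}\label{eq:advance}
F_t(s)=F_p(s)+\sum_{i=p+1}^{t}u_i\,\phi_{s+1-i}.
\end{equation}
The last sum is an ordinary offline convolution.

\begin{proposition}\label{prop:fft}
Let $t-p\le n$. Given $u_{p+1:t}$ and $\phi$, the sum in \eqref{eq:advance} can be evaluated at any $n$ consecutive positions in time $O(n\log 2n)$ and memory $O(n)$.
\end{proposition}

\begin{proof}
Let the positions be $a+1,\dots,a+n$. Pad $u_{p+1:t}$ with trailing zeros to a vector $v\in\reals^{2n}$, and put $w_k=\phi_{a-p-n+k}$ for $k\in[2n]$. The sum at position $a+r$ is $[v*w]_{n+r}$.
\end{proof}

\subsection{Relay: Quasilinear Online Convolution}

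Algorithm~\ref{alg:relay} applies \eqref{eq:advance} once per round, with $p=t-m(t)$. We call the $m(t)$ numbers computed in round $t$ the \emph{row} $R_t$. Appendix~\ref{sec:schematic} shows the first eight rounds.

\begin{algorithm}[h]
\caption{Relay}\label{alg:relay}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Filter $\phi\in\reals^L$ and a stream $u_1,\dots,u_L$. The row $R_0$ is zero everywhere and is not stored.
\FOR{$t=1,\dots,L$}
\STATE Receive $u_t$ and let $m=m(t)$.
\STATE\label{line:row} Compute $R_t(s)=R_{t-m}(s)+\sum_{i=t-m+1}^{t}u_i\,\phi_{s+1-i}$ for $t\le s<t+m$.
\STATE Output $R_t(t)$, and store $R_t$ in place of the previous row of length $m$, if any.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:relay}
Algorithm~\ref{alg:relay} outputs $[u*\phi]_t$ in every round $t\in[L]$. It takes total time $O(L\log^2L)$ and additional memory $O(L)$.
\end{theorem}

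\begin{proof}
By \eqref{eq:odd}, $t-m$ is a multiple of $2m$. So either $t-m=0$, or the row $R_{t-m}$ has length at least $2m$. In the second case it covers the positions $t,\dots,t+m-1$, and it is still stored, because a row of length $\ell$ is replaced only after $2\ell$ rounds. Line~\ref{line:row} therefore reads only available values. Since that line is the identity \eqref{eq:advance}, every computed $R_t(s)$ equals $F_t(s)$, and the output is $F_t(t)=[u*\phi]_t$.

Each power of two $m\le L$ is used in at most $L/m$ rounds. By Proposition~\ref{prop:fft} these cost $O(m\log 2m)$ each, hence $O(L\log L)$ together, and there are at most $1+\log L$ values of $m$. We keep one row of each length, fewer than $2L$ numbers in all, and reuse an FFT workspace of size $O(L)$.
\end{proof}

\subsection{Continuous-FutureFill: Forecasts in a Single Array}

We now prove the main theorem of \cite{ff} for the algorithm given there, which we restate as Algorithm~\ref{alg:cff}. In the notation of \cite{ff}, $m(t)=2^{k(t)}$, and the sum in line~\ref{line:add} is entry $s-t$ of $\mathrm{FutureFill}(u_{t-m+1:t},\phi_{1:2m})$. The algorithm is Relay with each row moved one position ahead and all rows sharing one array. The only new point is that sharing overwrites nothing that is still needed.

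\begin{algorithm}[h]
\caption{Continuous-FutureFill \cite[Algorithm 2]{ff}}\label{alg:cff}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Filter $\phi\in\reals^L$ and a stream $u_1,\dots,u_L$. Initially $C=0\in\reals^L$.
\FOR{$t=1,\dots,L$}
\STATE Receive $u_t$, output $C_t+u_t\phi_1$, and let $m=m(t)$.
\STATE\label{line:add} Add $\sum_{i=t-m+1}^{t}u_i\,\phi_{s+1-i}$ to $C_s$ for all $s\in[L]$ with $t<s\le t+m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 3]{ff}}]\label{thm:cff}
Algorithm~\ref{alg:cff} outputs $[u*\phi]_t$ in every round $t\in[L]$. It takes total time $O(L\log^2L)$ and additional memory $O(L)$.
\end{theorem}

\begin{proof}
We claim that after round $t$,
\[
C_s=F_t(s)\qquad\text{for all } s\in[L] \text{ with } t<s\le t+m(t).
\]
With the convention $m(0)=\infty$, this holds at $t=0$. Let $t\ge1$, $m=m(t)$ and $t<s\le t+m$. Since $m(t-m)\ge2m$, induction gives $C_s=F_{t-m}(s)$ after round $t-m$. For $0<d<m$ we have $m(t-d)=m(d)\le d$, so round $t-d$ writes nothing beyond position $t$. Round $t$ then makes $C_s=F_t(s)$ by \eqref{eq:advance}, which proves the claim. The output of round $t$ is therefore $F_{t-1}(t)+u_t\phi_1=[u*\phi]_t$.

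Round $t$ costs $O(m\log 2m)$, so the total time is as in Theorem~\ref{thm:relay}. The additional memory consists of $C$ and the FFT workspace.
\end{proof}

\subsection{Epoched Relay: Trading Time for Memory}

Restarting Relay in epochs, as Epoched-FutureFill \cite{ff} restarts the naive method, reduces the memory.

\begin{corollary}\label{cor:epoch}
For $2\le K\le L$, online convolution can be computed in time $O\!\left(L\log^2K+\frac{L^2\log K}{K}\right)$ with additional memory $O(K)$.
\end{corollary}

\begin{proof}
At each time $t=0,K,2K,\dots$ below $L$, compute $F_t$ at positions $t+1,\dots,t+K$ by starting from $F_0$ and applying \eqref{eq:advance} to $K$ inputs at a time. By Proposition~\ref{prop:fft} this takes time $O(L\log K)$ and memory $O(K)$. The outputs of the next epoch are
\[
[u*\phi]_{t+j}=F_t(t+j)+[u_{t+1:t+K}*\phi_{1:K}]_j,\qquad 1\le j\le\min(K,L-t).
\]
A fresh run of Algorithm~\ref{alg:relay} supplies the last term online, in time $O(K\log^2K)$ and memory $O(K)$. There are $\lceil L/K\rceil$ epochs.
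\end{proof}

This implies the trade-off of \cite[Theorem 2]{ff}, which is time $O(KL+L^2\log L/K)$ with memory $O(K)$. The choice $K=\lceil L/\log L\rceil$ keeps the time at $O(L\log^2L)$ and lowers the additional memory to $O(L/\log L)$.

\subsection{Limitations}

As in \cite{ff}, the bounds concern total time in exact arithmetic, and a single round may take time of order $L\log L$. More elaborate methods are asymptotically faster \cite{vdh07}. The simplification is largest for Theorem~\ref{thm:cff}. If one asks only for some algorithm with these bounds, the proofs by filter blocks and by halving are already short. Theorem~\ref{thm:relay} removes steps from each of them (Appendix~\ref{sec:related}), but saves only a few lines.

\section{Fast Generation from a Prompt}

Given a prompt $u_{1:L}$ and a filter $\phi\in\reals^{L+K}$, the task in \cite[Section 4]{ff} is to generate
\[
\hat y_t=\sum_{i=1}^{L}u_i\,\phi_{L+t-i}+\sum_{j=1}^{t-1}\hat y_j\,\phi_{t-j},\qquad t\in[K].
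\]
As in \cite{ff,flash}, we compute the contribution of the prompt first.

\begin{corollary}\label{cor:prompt}
The outputs $\hat y_1,\dots,\hat y_K$ can be generated in time $O(L\log K+K\log^2K)$, using memory $O(K)$ beyond the prompt and the filter. The prompt is not read after the first output.
\end{corollary}

\begin{proof}
The first sum is $F_L(L+t-1)$. Compute these $K$ values by applying \eqref{eq:advance} to at most $K$ prompt entries at a time. This takes time $O(\lceil L/K\rceil K\log K)$ and memory $O(K)$. The second sum is zero for $t=1$, and otherwise equals $[\hat y*\phi_{1:K}]_{t-1}$. Algorithm~\ref{alg:relay} returns this value when it is fed $\hat y_{t-1}$, and Theorem~\ref{thm:relay} with length $K$ bounds the cost.
\end{proof}

Since $L\log K\le L\log L+K\log K$, this implies the bound $O(L\log L+K\log^2K)$ of \cite[Corollary 4]{ff}.

\section{Conclusions}

Quasilinear online convolution follows from one recurrence: the forecast at time $t$ is the forecast at time $t-m(t)$ plus one short convolution. Each entry of a row is an initial segment of the sum that defines an output, so correctness reduces to checking that the earlier forecast is available. The same identity handles limited memory and prompts.

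\begin{thebibliography}{99}

\bibitem{ff} N.~Agarwal, X.~Chen, E.~Dogariu, D.~Shah, H.~Strauss, V.~Feinberg, D.~Suo, P.~Bartlett and E.~Hazan. FutureFill: Fast generation from convolutional sequence models. arXiv:2410.03766, 2024.

\bibitem{stu} N.~Agarwal, D.~Suo, X.~Chen and E.~Hazan. Spectral state space models. arXiv:2312.06837, 2023.

\bibitem{cepp} R.~Clifford, K.~Efremenko, B.~Porat and E.~Porat. A black box for online approximate pattern matching. \emph{Information and Computation}, 209(4):731--736, 2011.

\bibitem{ct} J.~W. Cooley and J.~W. Tukey. An algorithm for the machine calculation of complex Fourier series. \emph{Mathematics of Computation}, 19(90):297--301, 1965.

\bibitem{fenwick} P.~M. Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24(3):327--336, 1994.

\bibitem{fs} M.~J. Fischer and L.~J. Stockmeyer. Fast on-line integer multiplication. \emph{Journal of Computer and System Sciences}, 9(3):317--331, 1974.

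\bibitem{fm} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

\bibitem{gardner} W.~G. Gardner. Efficient convolution without input-output delay. \emph{Journal of the Audio Engineering Society}, 43(3):127--136, 1995.

\bibitem{hls} E.~Hairer, C.~Lubich and M.~Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. \emph{SIAM Journal on Scientific and Statistical Computing}, 6(3):532--541, 1985.

\bibitem{vdh02} J.~van der Hoeven. Relax, but don't be too lazy. \emph{Journal of Symbolic Computation}, 34(6):479--542, 2002.

\bibitem{vdh03} J.~van der Hoeven. Relaxed multiplication using the middle product. In \emph{Proceedings of ISSAC}, 2003.

\bibitem{vdh07} J.~van der Hoeven. New algorithms for relaxed multiplication. \emph{Journal of Symbolic Computation}, 42(8):792--802, 2007.

\bibitem{ls} R.~Lebreton and \'E.~Schost. A simple and fast online power series multiplication and its analysis. \emph{Journal of Symbolic Computation}, 72:231--251, 2016.

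\bibitem{flash} C.-A. Oncescu, S.~Purandare, S.~Idreos and S.~Kakade. Flash Inference: Near linear time inference for long convolution sequence models and beyond. arXiv:2410.12982, 2024.

\bibitem{hyena} M.~Poli et al. Hyena hierarchy: Towards larger convolutional language models. In \emph{Proceedings of ICML}, 2023.

\end{thebibliography}

\appendix

\section{Extended Related Work}\label{sec:related}

\paragraph{Square tilings.} The schemes of \cite{hls,ff,flash} cover the pairs of input and output positions $i<s$ by dyadic squares. Their correctness amounts to the statement that each pair lies in exactly one square and that this square is processed before round $s$. Oncescu et al.\ \cite{flash} exhibit the tiling in a figure. The formal proof in \cite{ff} shows that the rounds writing to $C_s$ are the partial sums of the binary expansion of $s-1$, and then evaluates a double sum over those rounds. The proof of Theorem~\ref{thm:cff} looks back to a single earlier write, so it needs neither the expansion, nor the list of rounds, nor the double sum.

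\paragraph{Dyadic filter blocks.} A second approach \cite{fs,gardner,vdh02,cepp,fm} cuts the filter into the lags $[2^k,2^{k+1})$ and, for each $k$, cuts the input into blocks of length $2^k$. One checks that each product belongs to exactly one pair of blocks and that the input block is complete before the product is due. A round may trigger several block products, whose results must be combined, and lag zero is treated separately. Relay has no partition of the filter and no special case for lag zero. It performs one block product per round.

\paragraph{Halving.} The closest relative of our proof is the standard divide-and-conquer argument, sketched in \cite[Section 3.2]{ff}: solve the first half online, compute its effect on the second half, and solve the second half online. Our rows are essentially the accumulated offsets that this recursion passes to its second halves. A complete proof along these lines specifies recursive calls that interleave input and output and carry those offsets, rounds $L$ to a power of two or handles uneven splits, and solves recurrences for time and memory. To reach Theorem~\ref{thm:cff}, it must also identify the unrolled recursion with the loop. Defining the offsets directly as forecasts avoids these steps.

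\section{Algorithm Schematic}\label{sec:schematic}

The first eight rounds of Algorithm~\ref{alg:relay} are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
Round $t$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\hline
Row read, $t-m(t)$ & 0 & 0 & 2 & 0 & 4 & 4 & 6 & 0\\
\hline
Inputs added & 1 & 1--2 & 3 & 1--4 & 5 & 5--6 & 7 & 1--8\\
\hline
Positions forecast & 1 & 2--3 & 3 & 4--7 & 5 & 6--7 & 7 & 8--15\\
\hline
\end{tabular}
\end{center}
For example, the seventh output passes through rounds $4$, $6$ and $7$:
\[
R_4(7)=u_1\phi_7+\dots+u_4\phi_4,\qquad
R_6(7)=R_4(7)+u_5\phi_3+u_6\phi_2,\qquad
R_7(7)=R_6(7)+u_7\phi_1 .
\]

\end{document}
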